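# A direct proof of local superlinear convergence of subspace-stabilized SQP

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov and Uskov proved that subspace-stabilized sequential quadratic programming (SQP) for equality-constrained problems converges superlinearly when started near a stationary point and a noncritical Lagrange multiplier. They treated separately two sets of assumptions on the stabilizing term, which describe vanishing and nonvanishing stabilization. Their analysis rests on an abstract iterative framework and an error bound for the Lagrange system. We give one short proof for both cases, with the assumptions and conclusions unchanged. A single a priori estimate for the iteration system yields its unique solvability, the bound on the step, and the superlinear decrease of the distance to the solution set. Only linear algebra and elementary calculus are used.

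**Keywords** sequential quadratic programming · degeneracy subspace · noncritical Lagrange multiplier · dual stabilization · superlinear convergence

## 1 Introduction

Dual stabilization of SQP goes back to Wright [9], whose aim was to retain fast local convergence when Lagrange multipliers are not unique. His assumptions were weakened by Hager [3], and then reduced to second-order sufficiency alone by Fernández and Solodov [1]. For equality constraints, Izmailov and Solodov [6] showed that noncriticality of the multiplier is enough. Izmailov and Uskov [7] extended this result to their subspace-stabilized SQP, which is designed to damp the dual step only along the set of multipliers. The local convergence theorems of [7] are the subject of this note.

The setting is the problem

$$
\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1}
$$

with $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$. For $u=(x,\lambda)\in\mathbb R^n\times\mathbb R^l$, put

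$$
L(u)=f(x)+\langle\lambda,h(x)\rangle,\qquad \Phi(u)=\Big(\frac{\partial L}{\partial x}(u),\,h(x)\Big).
$$

The method is specified by a real-valued function $\sigma$ and an $l\times l$ matrix-valued function $P$. It moves from $u$ to $u+d$, where $d=(\xi,\eta)$ solves the square linear system

$$
\Phi(u)+\Phi'(u)d=\big(0,\ \sigma(u)P(u)\eta\big). \tag{2}
$$

The choice $P\equiv I$ gives the usual stabilized SQP.

The analysis in [7] verifies the hypotheses of Fischer's abstract theorem [2] through five arguments by contradiction. It also imports the error bound from [6], a nonsingularity argument from [5], and some relations from the proof in [2]. We know of no other proof for general $P$. Recent work on the usual stabilization relies on the same tools: [4] applies Fischer's theorem, while [11] takes the error bound and the solvability of equality-constrained subproblems from [6].

Our approach is to *estimate the new error directly from the linear system, in terms of the components of the old error and of the step that are orthogonal to the solution set*. The residual $\Phi(u+d)$ never appears, so no error bound is needed to convert it into a distance. The same estimate applies to the homogeneous system and therefore proves solvability. Finally, vanishing and nonvanishing stabilization share one mechanism. What must vanish on the solution set is the product of $\sigma$ and a Schur complement of $P$, and each set of assumptions makes one of the two factors vanish.

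Several ingredients are borrowed. Splitting the dual space into the range of the constraint Jacobian and its orthogonal complement is used in Wright's direct analyses under second-order sufficiency [9, 10]. Projecting the linearized constraints onto that complement, as in (11) below, is a step in the proof of [7, Proposition 2]. The final summation of the steps is standard for nonisolated solutions; see, e.g., [2]. Our contribution is the common treatment of the two stabilizations in Lemma 2 and the single estimate in Proposition 1. No result of the cited papers is used in the proofs.

We now fix the notation. Let $\bar u=(\bar x,\bar\lambda)$ satisfy $\Phi(\bar u)=0$, so that $\bar x$ is a stationary point of (1) with multiplier $\bar\lambda$. Set $A=h'(\bar x)$, and let $\bar P$ be the orthogonal projector onto the *degeneracy subspace* $N=(\operatorname{im}A)^\perp=\ker A^{\mathrm T}$. The multipliers associated with $\bar x$ form the set $\mathcal M(\bar x)=\bar\lambda+N$. The multiplier $\bar\lambda$ is *noncritical* if

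$$
\frac{\partial^2L}{\partial x^2}(\bar u)\xi+A^{\mathrm T}\eta=0,\quad A\xi=0\quad\Longrightarrow\quad \xi=0. \tag{3}
$$

Norms on $\mathbb R^n$ and $\mathbb R^l$ are Euclidean. On their product we use $\|(\xi,\eta)\|=\|\xi\|+\|\eta\|$, and $\mathcal B(\bar u,\varepsilon)$ denotes the corresponding closed ball. Define

$$
S=\{\bar x\}\times\mathcal M(\bar x),\qquad \Pi(\xi,\eta)=(\xi,\,(I-\bar P)\eta).
$$

The distance from $u$ to $S$ is then

$$
\delta(u)=\|x-\bar x\|+\operatorname{dist}(\lambda,\mathcal M(\bar x))=\|\Pi(u-\bar u)\|\le\|u-\bar u\|.
$$

Section 2 contains the assumptions, the convergence theorem and its complete proof. Section 3 records some by-products.

## 2 Local convergence of subspace-stabilized SQP

The following assumption is in force throughout.

**(A)** The mappings $f$ and $h$ are twice differentiable near $\bar x$, their second derivatives are continuous at $\bar x$, $\Phi(\bar u)=0$, and $\bar\lambda$ is noncritical.

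The point $u$ ranges over a small closed ball $\mathcal V$ centered at $\bar u$, which we shrink finitely many times. All estimates are uniform on this ball. Specifically, for $b\ge0$,

$$
a=O(b)\ \text{ means }\ \|a\|\le Cb,\qquad a=o(b)\ \text{ means }\ \|a\|\le\omega(\delta(u))\,b.
$$

Here $C$ is a constant, and $\omega:\mathbb R_+\to\mathbb R_+$ is nondecreasing with $\omega(s)\to0$ as $s\to0$. Neither depends on $u$ or on the other variables in the estimate.

### 2.1 Linearization of the Lagrange system

We linearize at $(\bar x,\lambda)$, keeping the current dual iterate. Set

$$
J(\lambda)=\Phi'(\bar x,\lambda)=\begin{pmatrix}\dfrac{\partial^2L}{\partial x^2}(\bar x,\lambda)&A^{\mathrm T}\\ A&0\end{pmatrix}.
$$

**Lemma 1** *Under* (A), *for $u\in\mathcal V$ and $w\in\mathbb R^n\times\mathbb R^l$,*

$$
\Phi'(u)=J(\lambda)+o(1),\qquad \Phi(u)=J(\lambda)(u-\bar u)+o(\delta(u)), \tag{4}
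$$

$$
\bar Ph'(x)=O(\|x-\bar x\|),\qquad \bar Ph(x)=O(\|x-\bar x\|^2), \tag{5}
$$

$$
\Pi w=O(\|J(\lambda)w\|). \tag{6}
$$

*Proof* As $x\to\bar x$, we have $\Phi'(x,\lambda)-J(\lambda)\to0$ uniformly for bounded $\lambda$. This gives the first relation in (4). The second follows by the mean-value theorem in $x$, because $\Phi(\bar x,\lambda)=J(\lambda)(0,\lambda-\bar\lambda)$.

Next, $\bar Ph'(x)=\bar P(h'(x)-A)=O(\|x-\bar x\|)$. Since $h(\bar x)=0$, the mean-value theorem gives the rest of (5).

If $J(\bar\lambda)(\xi,\eta)=0$, then $\xi=0$ by (3), and hence $\eta\in N$. Thus $J(\bar\lambda)$ is injective on $\operatorname{im}\Pi=\mathbb R^n\times N^\perp$. By continuity of $J$, there is $c>0$ such that $\|J(\lambda)\Pi w\|\ge c\|\Pi w\|$ for all $w$ and all $\lambda$ near $\bar\lambda$. Since $A^{\mathrm T}\bar P=0$, we have $J(\lambda)\Pi=J(\lambda)$, and (6) follows. □

### 2.2 Vanishing and nonvanishing stabilization

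We consider the two pairs of assumptions from [7]. The first describes vanishing stabilization.

**(P1)** $P$ is continuous at $\bar u$, and $P(\bar u)\eta=\eta$ for all $\eta\in N$.

**(S1)** At each point of $S$ near $\bar u$, the function $\sigma$ is continuous and equals zero. It is nonzero at all other points near $\bar u$, and $\|x-\bar x\|=O(|\sigma(u)|)$.

The second describes nonvanishing stabilization.

**(P2)** At each $u\in S$ near $\bar u$, the mapping $P$ is continuous and $\operatorname{im}P(u)\cap\operatorname{im}A=\{0\}$. In addition, $\ker P(\bar u)\cap N=\{0\}$.

**(S2)** $\sigma$ is continuous and nonzero at $\bar u$.

Under either pair, $P$ and $\sigma$ are bounded on a small enough $\mathcal V$, and

$$
\sigma(u)\ne0,\qquad \|x-\bar x\|=O(|\sigma(u)|)\qquad\text{for }u\in\mathcal V\setminus S. \tag{7}
$$

The next proof is the only place where the two cases are distinguished. From now on we usually omit the argument $u$ of $P$ and $\sigma$.

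**Lemma 2** *Assume either* (P1) *and* (S1), *or* (P2) *and* (S2). *Then, for $u\in\mathcal V$ and $\eta\in\mathbb R^l$,*

$$
\eta=O\big(\|\bar PP\eta\|+\|(I-\bar P)\eta\|\big), \tag{8}
$$

$$
\sigma P\eta=O\big(\|\sigma\bar PP\eta\|\big)+o\big(\|(I-\bar P)\eta\|\big). \tag{9}
$$

*Proof* Let $T=\bar PP+(I-\bar P)$. If $T(\bar u)\eta=0$, then $\eta\in N$ and $P(\bar u)\eta\in\operatorname{im}A$, and each of (P1) and (P2) forces $\eta=0$. Since $T$ is continuous at $\bar u$, its inverse exists and is bounded on a small enough $\mathcal V$. This proves (8).

Writing $P\eta=PT^{-1}T\eta$, we obtain

$$
\sigma P\eta=PT^{-1}(\sigma\bar PP\eta)+\sigma R\,(I-\bar P)\eta,\qquad\text{where } R=PT^{-1}(I-\bar P).
$$

It remains to show that $\sigma R=o(1)$. Both factors are bounded, and one of them is continuous and zero at every point of $S\cap\mathcal V$. Under (S1), this factor is $\sigma$. Under (P2), it is $R$: the identity $\bar PP=\bar PT$ gives $\bar PR=0$, so $\operatorname{im}R\subset\operatorname{im}P\cap\operatorname{im}A$, and this intersection is $\{0\}$ on $S\cap\mathcal V$.

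Hence, for each $\gamma>0$, we have $\|\sigma R\|<\gamma$ on a relatively open subset of $\mathcal V$ containing $S\cap\mathcal V$. On the compact remainder of $\mathcal V$, the function $\delta$ is bounded away from zero. Therefore $\sup\{\|\sigma(u)R(u)\| : u\in\mathcal V,\ \delta(u)\le s\}\to0$ as $s\to0$. □

### 2.3 The step estimate and superlinear convergence

**Proposition 1** *Assume* (A), *and either* (P1) *and* (S1), *or* (P2) *and* (S2). *If $\mathcal V$ is small enough, then* (2) *has a unique solution $d$ for every $u\in\mathcal V\setminus S$. Moreover, there exist $\ell>0$ and a nondecreasing $\chi:\mathbb R_+\to\mathbb R_+$, with $\chi(s)/s\to0$ as $s\to0$, such that for all these $u$*

$$
\|d\|\le\ell\,\delta(u),\qquad \delta(u+d)\le\chi(\delta(u))\le\tfrac12\delta(u). \tag{10}
$$

*Proof* To treat (2) together with its homogeneous version, let $t\in\{0,1\}$, and let $d=(\xi,\eta)$ be any solution of

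$$
t\,\Phi(u)+\Phi'(u)d=(0,\sigma P\eta).
$$

Set

$$
w=t(u-\bar u)+d,\qquad \rho=t\,\delta(u)+\|\Pi d\|.
$$

Applying $\bar P$ to the second block of the system and using (5), we get

$$
\sigma\bar PP\eta=t\bar Ph(x)+\bar Ph'(x)\xi=O(\|x-\bar x\|\,\rho). \tag{11}
$$

We use this relation twice. By (7), it gives $\bar PP\eta=O(\rho)$, so $d=O(\rho)$ by (8). Since $\|x-\bar x\|\le\delta(u)$, it also gives $\sigma\bar PP\eta=o(\rho)$, so $\sigma P\eta=o(\rho)$ by (9). Now (4) yields

$$
J(\lambda)w=(0,\sigma P\eta)+o\big(t\,\delta(u)+\|d\|\big)=o(\rho).
$$

By (6), it follows that $\|\Pi w\|\le\omega(\delta(u))\rho$, with $\omega$ as in our convention. Shrink $\mathcal V$ so that $\omega(\delta(u))\le1/6$ on it. Since $\Pi d=\Pi w-t\,\Pi(u-\bar u)$,

$$
\rho\le2t\,\delta(u)+\|\Pi w\|\le2t\,\delta(u)+\rho/6,\qquad\text{and hence}\qquad \rho\le3t\,\delta(u).
$$

For $t=0$, this gives $\rho=0$, and so $d=0$ because $d=O(\rho)$. The square system (2) is therefore uniquely solvable. For $t=1$, it gives $d=O(\delta(u))$ and

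$$
\delta(u+d)=\|\Pi w\|\le3\,\omega(\delta(u))\,\delta(u).
$$

Thus (10) holds with $\chi(s)=3s\,\omega(s)$. □

We arrive at the main result, which comprises Theorems 1 and 2 of [7].

**Theorem 1** *Assume* (A), *and either* (P1) *and* (S1), *or* (P2) *and* (S2). *Then $\bar u$ has a neighborhood $\mathcal V$ with the following properties.*

(a) *There is exactly one mapping $d:\mathcal V\to\mathbb R^n\times\mathbb R^l$ such that $d(u)$ solves* (2) *for all $u\in\mathcal V$ and $d(u)=0$ for $u\in S\cap\mathcal V$.*

(b) *There exist $\ell>0$ and a nondecreasing $\chi:\mathbb R_+\to\mathbb R_+$, with $\chi(s)/s\to0$ as $s\to0$, such that*

$$
\|d(u)\|\le\ell\,\delta(u),\qquad \delta(u+d(u))\le\chi(\delta(u))\qquad\text{for all }u\in\mathcal V.
$$

(c) *There is $M>0$ such that for every $\varepsilon>0$ one can find $\varepsilon_0>0$ with the following property. For any $u^0\in\mathcal B(\bar u,\varepsilon_0)$, the iterates $u^{k+1}=u^k+d(u^k)$ are well defined, stay in $\mathcal B(\bar u,\varepsilon)$, and converge to a point $u^*=(\bar x,\lambda^*)$ with $\lambda^*\in\mathcal M(\bar x)$. For all $k$,*

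$$
\|x^{k+1}-\bar x\|+\|\lambda^{k+1}-\lambda^*\|\le M\chi\big(\|x^k-\bar x\|+\operatorname{dist}(\lambda^k,\mathcal M(\bar x))\big). \tag{12}
$$

*In particular, $u^k\to u^*$ and $\delta(u^k)\to0$ superlinearly.*

*Proof* For $u\in S$ we have $\Phi(u)=0$, so $d=0$ satisfies (2) and (10). Together with Proposition 1, this proves (a) and (b).

In (c), we may assume that $\mathcal B(\bar u,\varepsilon)\subset\mathcal V$. Take $\varepsilon_0=\varepsilon/(1+2\ell)$. If $u^0,\dots,u^k$ lie in $\mathcal B(\bar u,\varepsilon)$, then (10) gives $\delta(u^j)\le2^{-j}\varepsilon_0$ for $j\le k$, and

$$
\|u^{k+1}-\bar u\|\le\varepsilon_0+\ell\sum_{j=0}^k2^{-j}\varepsilon_0\le\varepsilon.
$$

By induction, the whole sequence is well defined and stays in this ball. Again by (10),

$$
\sum_{j\ge k}\|u^{j+1}-u^j\|\le2\ell\,\delta(u^k)\qquad\text{for all }k.
$$

Hence the sequence has a limit $u^*$, which belongs to $S$ because $\delta(u^k)\to0$. Furthermore,

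$$
\|u^{k+1}-u^*\|\le2\ell\,\delta(u^{k+1})\le2\ell\,\chi(\delta(u^k)).
$$

This is (12) with $M=2\ell$. The superlinear rates follow from (10), (12) and $\delta(u^k)\le\|u^k-u^*\|$. □

The statement in [7] uses the Euclidean norm on the product space. To obtain it, keep $\ell$, $\chi$ and $M$, and divide $\varepsilon_0$ by $\sqrt2$.

## 3 Concluding remarks

The proof uses the stabilization only through (7), the boundedness of $P$ and $T^{-1}$, and the relation $\sigma R=o(1)$. Theorem 1 therefore holds under (A) and these conditions alone. To interpret them, write $P$ in blocks $P_{ij}$ according to $\mathbb R^l=N\oplus\operatorname{im}A$. Then $T$ is invertible exactly when $P_{11}$ is, and the only possibly nonzero block of $R$ is the Schur complement $P_{22}-P_{21}P_{11}^{-1}P_{12}$. Thus the stabilization along $N$ is required to be at least of order $\|x-\bar x\|$, while its effective part on $\operatorname{im}A$ is required to vanish as $S$ is approached.

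The argument also gives a quadratic rate under stronger assumptions. Suppose in addition that $f''(x)-f''(\bar x)$ and $h''(x)-h''(\bar x)$ are $O(\|x-\bar x\|)$, and that $\sigma R=O(\delta(u))$. Then every $o(b)$ in Section 2 becomes $O(\delta(u)b)$, so $\chi(s)$ can be taken proportional to $s^2$.

Finally, although the error bound of [6] was not used, it follows from its linear counterpart (6). Indeed, (4) and (6) give $\delta(u)=O(\|\Phi(u)\|)+o(\delta(u))$, and hence $\delta(u)=O(\|\Phi(u)\|)$ near $\bar u$. In particular, the standard choice $\sigma=\|\Phi\|^\beta$ with $\beta\in(0,1]$ satisfies (S1).

## References

1. Fernández, D., Solodov, M.: Stabilized sequential quadratic programming for optimization and a stabilized Newton-type method for variational problems. Math. Program. 125, 47–73 (2010)
2. Fischer, A.: Local behavior of an iterative framework for generalized equations with nonisolated solutions. Math. Program. 94, 91–124 (2002)
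3. Hager, W.W.: Stabilized sequential quadratic programming. Comput. Optim. Appl. 12, 253–273 (1999)
4. Hang, N.T.V., Sarabi, E.: Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems. arXiv:2610.13741 (2026)
5. Izmailov, A.F., Solodov, M.V.: Newton-type methods for optimization problems without constraint qualifications. SIAM J. Optim. 15, 210–228 (2004)
6. Izmailov, A.F., Solodov, M.V.: Stabilized SQP revisited. Math. Program. 133, 93–120 (2012)
7. Izmailov, A.F., Uskov, E.I.: Subspace-stabilized sequential quadratic programming. Comput. Optim. Appl. 67, 129–154 (2017)
8. Izmailov, A.F., Solodov, M.V.: Newton-Type Methods for Optimization and Variational Problems. Springer, Cham (2014). (Background on critical and noncritical multipliers, Chapters 1 and 7.)
9. Wright, S.J.: Superlinear convergence of a stabilized SQP method to a degenerate solution. Comput. Optim. Appl. 11, 253–275 (1998)
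10. Wright, S.J.: An algorithm for degenerate nonlinear programming with rapid local convergence. SIAM J. Optim. 15, 673–696 (2005)
11. Wu, Y., Wang, Y., Hu, Y.: On primal superlinear convergence of stabilized sequential quadratic programming. arXiv:2611.36313 (2026)
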